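# PSEUDOCONTINGENT CONES AND WEAKLY STEGALL DUALS: A CHARACTERIZATION FOR BANACH SPACES CONTAINING THEIR SQUARES

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Nonsmooth analysis in a Banach space depends on closed sets having enough exact normals. Borwein and Strojwas [**3**] expressed this requirement through the inclusions

$$(0.1)\qquad \liminf_{\substack{x'\to x\\ C}}P_C(x')\subset T_C(x),$$

$$(0.2)\qquad \liminf_{\substack{x'\to x\\ C}}WP_C(x')\subset T_C(x),$$

which compare the pseudocontingent and weak pseudocontingent cones of a closed set with its Clarke tangent cone. They proved both in reflexive spaces and noted that, unlike Treiman's inclusion for contingent cones [**16**], they fail in general. Among the consequences are a formula for the star of a closed set and the convexity of closed pseudoconvex sets, a question raised by Borwein and O'Brien [**1**]. One would like to know in which spaces this theory is true. The parallel problem for subgradients goes back to Ioffe [**10**].

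The smooth variational principles of Borwein and Preiss [**2**] and of Deville, Godefroy and Zizler [**6**] give (0.1) in smooth spaces. Fabian's theorem [**7**] gives both inclusions in Asplund spaces, and a related calculus is available in Asplund generated spaces [**9**]. For Fréchet normals the Asplund property is also necessary [**7**], [**13**]. For the normals behind (0.1) we know of no published characterization. Concave functions supply a necessary condition, the dense Gâteaux differentiability of continuous convex functions, and the sufficient conditions just listed are much stronger.

We solve the problem for every Banach space $E$ which contains an isomorphic copy of $E\times E$. In such a space (0.1) holds for all closed sets if and only if the dual ball, in its weak star topology, is *weakly Stegall*. This means that every minimal usco from a complete metric space into the dual ball is single-valued somewhere. The same condition is equivalent to each of the following: the star formula, the convexity of closed pseudoconvex sets, the fuzzy minimization rule for Hadamard subgradients, and the existence of at least one Hadamard subgradient for each proper lower semicontinuous function. A strengthening of the condition characterizes (0.2).

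Sufficiency holds in all Banach spaces and is proved in Section 2, without smooth norms or nearest points. The main work is the converse, in Section 3. From a single nowhere single-valued minimal usco we construct a closed set with no nonzero normal at any point. The set lies in a space spanned by infinitely many independent copies of $E$, and this is the only reason for the hypothesis on $E\times E$. Section 4 contains the characterization and some consequences.

Two limitations remain. We do not know whether the hypothesis on $E\times E$ can be dropped from the converse. Also, our function without subgradients is extended-real-valued, and we claim no converse for Lipschitz functions.

**1. Preliminaries.** Let $E$ be a real Banach space. The closed unit balls of $E$ and $E^*$ are $B$ and $B^*$, and $B^*$ always carries the weak star topology. Throughout, $\tau$ denotes either the norm topology or the weak topology. For a closed set $C\subset E$ and $x\in C$ we use the following cones:

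1) $K^\tau_C(x)$, the set of $\tau$-limits of sequences $\lambda_n^{-1}(x_n-x)$ with $x_n\in C$ and $\lambda_n\downarrow0$;

2) $P^\tau_C(x):=\overline{\rm co}\,K^\tau_C(x)$;

3) the Clarke tangent cone $T_C(x)$, and its polar $N_C(x)$.

Thus $P_C^\tau$ is $P_C$ for the norm topology and $WP_C$ for the weak topology, and $T_C(x)\subset P^\tau_C(x)$. A vector belongs to the limit inferior in (0.1) or (0.2) when its distance from the cone at $x'$ tends to zero as $x'\to x$ in $C$. Elements of the polar $K^\tau_C(x)^\circ$ are called *$\tau$-normals*. We write

$$\operatorname{star}C:=\{a\in C\mid [a,x]\subset C\text{ for all }x\in C\}.$$

*Definition* 1.1. Let $f:E\to(-\infty,+\infty]$ be finite at $x$. A functional $x^*$ is a *$\tau$-subgradient* of $f$ at $x$, written $x^*\in\partial^\tau f(x)$, if

$$\liminf_n\lambda_n^{-1}\big(f(x+\lambda_nh_n)-f(x)\big)\ge(x^*,h)$$

whenever $\lambda_n\downarrow0$ and $h_n\to h$ in $\tau$.

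These are the Hadamard (or Dini–Hadamard) and the weak Hadamard subgradients. The $\tau$-subgradients of the indicator function of $C$ are the $\tau$-normals to $C$. The symbol $\partial$ alone denotes the subdifferential of convex analysis.

An *usco* from a metrizable space $M$ into $B^*$ is a multifunction with nonempty values and closed graph. It is *minimal* if it contains no other usco. The following facts are standard [**8**].

PROPOSITION 1.1. *Every usco contains a minimal one. An usco $F$ is minimal if and only if, whenever $U\subset M$ and $W\subset B^*$ are open and $F(U)$ meets $W$, there is a nonempty open $V\subset U$ with $F(V)\subset W$. In particular, restrictions of minimal uscos to open or dense subsets are minimal.*

*Definition* 1.2. A point $m\in M$ is a *$\tau$-point* of $F$ if there is $q\in E^*$ such that

$$(1.1)\qquad (q_n,h_n)\to(q,h)\quad\text{whenever } m_n\to m,\ q_n\in F(m_n),\ h_n\to h\text{ in }\tau .$$

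The space $E$ has *property $S(\tau)$* if every minimal usco from a nonempty completely metrizable space into $B^*$ has a $\tau$-point.

Condition (1.1) forces $F(m)=\{q\}$, and for the norm topology it says no more than that. Hence $S(\text{norm})$ means exactly that $B^*$ is weakly Stegall, a notion due to Kalenda and studied by Moors and Somasundaram [**12**]. Spaces with a Gâteaux smooth norm [**15**] and subspaces of Asplund generated spaces [**8**] have $S(\text{norm})$. Asplund spaces have $S(\text{weak})$, since the minimal uscos in question are then generically single-valued and norm continuous [**8**].

We need two results on tangent cones. The first is from [**16**] and is quoted in [**3**, (3.31)]. The second is part of [**3**, Corollary 2.1].

THEOREM 1.1 (Treiman). *If $C$ is closed, $x\in C$ and $y\notin T_C(x)$, then there are $\epsilon>0$, points $x_n\to x$ in $C$ and numbers $\rho_n>0$ with*

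$$C\cap\big(x_n+(0,\rho_n](y+\epsilon B)\big)=\emptyset .$$

THEOREM 1.2 (Borwein–Strojwas). *If $C$ is nonempty and closed, then*

$$\operatorname{star}C=\bigcap_{x\in C}\big(x+T_C(x)\big).$$

The theorems of Ekeland, Bishop–Phelps and Brøndsted–Rockafellar are used in their usual forms [**14**].

**2. A variational principle and the "lim inf" inclusions.** The first step of the next proof is the category argument of [**6**]. The perturbation along a segment is adapted from proofs of mean value inequalities, as in [**4**].

For $L>0$ let $\mathcal G_L$ be the set of convex $L$-Lipschitz functions on $E$. It is completely metrizable under uniform convergence on bounded sets.

THEOREM 2.1. *Let $E$ have $S(\tau)$. Let $f$ be proper, lower semicontinuous and bounded below, with bounded domain $\Delta$. Then for each $g$ in a dense subset of $\mathcal G_L$, the function $f+g$ attains its minimum at a point $x$ for which*

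$$(2.1)\qquad 0\in\partial^\tau f(x)+\partial g(x).$$

*Proof.* Let $O_n$ consist of those $g\in\mathcal G_L$ for which the set $\{f+g\le\inf(f+g)+\delta\}$ has diameter less than $1/n$ for some $\delta>0$. It is open because $\Delta$ is bounded.

To see that it is dense, fix $g$ and $0<\alpha<1$. Choose $x_0$ minimizing $f+(1-\alpha)g$ to within $\delta$, and put

$$g':=(1-\alpha)g+\alpha L\|\cdot-x_0\|.$$

Any point minimizing $f+g'$ to within $\delta$ lies within $2\delta/(\alpha L)$ of $x_0$. So $g'\in O_n$ for small $\delta$, and $g'\to g$ as $\alpha\to0$.

Thus $M:=\bigcap O_n$ is a dense $G_\delta$ set. For $g\in M$, all minimizing sequences of $f+g$ converge to a unique minimizer $x(g)$. It follows that $x(\cdot)$ is continuous on $M$. Passing to the limit in the subgradient inequality shows that $g\mapsto\partial g(x(g))$ is an usco into $LB^*$.

Let $F$ be a minimal usco contained in it. Applying $S(\tau)$ to open subsets of $M$, we see that the $\tau$-points of $F$ are dense. Let $g$ be one of them, and write

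$$F(g)=\{q\},\qquad x:=x(g),\qquad \mu:=f(x)+g(x).$$

We claim that $-q\in\partial^\tau f(x)$. If not, there are $\lambda_n\downarrow0$, $h_n\to h$ in $\tau$, $\gamma>(q,h)$ and $\delta_n>0$ such that

$$(2.2)\qquad f(x+\lambda_nh_n)=f(x)-\gamma\lambda_n-3\delta_n .$$

Put $K:=1+|\gamma|+L\sup\|h_n\|$ and $\sigma_n:=\delta_n/K$, and define

$$(2.3)\qquad g_n(u):=\min_{0\le s\le\lambda_n}\big[g(u-sh_n)+\gamma s\big].$$

Then $g_n\in\mathcal G_L$ and $0\le g-g_n\le K\lambda_n$. By (2.2),

$$(f+g_n)(x+\lambda_nh_n)\le\mu-3\delta_n .$$

Choose $g_n'\in M$ so near to $g_n$ that $g_n'\to g$ and

$$(2.4)\qquad |g_n'-g_n|\le\min(\delta_n,\sigma_n/n)\quad\text{on }\Delta\cup(\Delta-\sigma_nh_n).$$

For $u_n:=x(g_n')$ we obtain

$$(f+g_n)(u_n)\le\mu-\delta_n\le(f+g)(u_n)-\delta_n .$$

So $g_n(u_n)\le g(u_n)-\delta_n$. The bracket in (2.3) is at least $g(u)-Ks$, and therefore at $u_n$ its minimum is attained at some $s\ge\sigma_n$. Using $s-\sigma_n$ at the point $u_n-\sigma_nh_n$ gives

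$$g_n(u_n-\sigma_nh_n)\le g_n(u_n)-\gamma\sigma_n .$$

Take $q_n\in F(g_n')\subset\partial g_n'(u_n)$. The last inequality and (2.4) yield $(q_n,h_n)\ge\gamma-2/n$. By (1.1), $(q,h)\ge\gamma$, a contradiction. This proves (2.1).

COROLLARY 2.1 (Fuzzy minimization rule). *Let $E$ have $S(\tau)$. Let $f$ be lower semicontinuous, let $\varphi$ be convex and Lipschitz, and suppose $f+\varphi$ has a finite local minimum at $x_0$. Then for each $\epsilon>0$ there are $x,x'\in x_0+\epsilon B$, $x^*\in\partial^\tau f(x)$ and $y^*\in\partial\varphi(x')$ such that*

$$|f(x)-f(x_0)|<\epsilon,\qquad \|x^*+y^*\|<\epsilon .$$

*Proof.* Let $x_0$ minimize $f+\varphi$ on $V:=x_0+rB$, and redefine $f$ to be $+\infty$ off $V$. Put $g_0:=\varphi+(\epsilon/2)\|\cdot-x_0\|$. Theorem 2.1 provides $g_n\to g_0$, minimizers $x_n$ of $f+g_n$, and $q_n\in\partial g_n(x_n)$ with $-q_n\in\partial^\tau f(x_n)$.

The sequence $x_n$ is minimizing for $f+g_0$. Hence $x_n\to x_0$ and $f(x_n)\to f(x_0)$. For large $n$, the redefinition of $f$ does not affect its subgradients at $x_n$.

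Moreover $q_n$ is a $\delta_n$-subgradient at $x_n$ of the restriction of $g_0$ to $V$, where $\delta_n\to0$. The Brøndsted–Rockafellar theorem gives an exact subgradient $q_n'$ of that restriction at a point $x_n'$, with $\|x_n'-x_n\|\to0$ and $\|q_n'-q_n\|\to0$. For large $n$ the point $x_n'$ is interior to $V$, so $q_n'\in\partial\varphi(x_n')+(\epsilon/2)B^*$. The result follows.

THEOREM 2.2. *Let $E$ have $S(\tau)$, let $C\subset E$ be closed and let $x\in C$. Then*

$$(2.5)\qquad \liminf_{\substack{x'\to x\\ C}}P^\tau_C(x')\subset T_C(x).$$

*Furthermore $N_C(x)$ is contained in the weak star closed convex hull of the weak star cluster points of bounded sequences $x_n^*\in K_C^\tau(x_n')^\circ$ with $x_n'\to x$ in $C$.*

*Proof.* We use $S(\tau)$ only through Corollary 2.1. Let $y\notin T_C(x)$ and take $\epsilon,x_n,\rho_n$ from Theorem 1.1. Since $x_n\in C$, we have $\|y\|>\epsilon$. Define

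$$Q:=\{q\in\epsilon^{-1}B^*\mid(q,y)=-1\},\qquad \varphi(u):=\max_{q\in Q}(q,u).$$

The function $\varphi$ is convex and Lipschitz, and its subgradients lie in $Q$.

If $u$ is outside the open convex cone $(0,\infty)(y+\epsilon\operatorname{int}B)$, separation gives $q\in Q$ with $(q,u)\ge0$. Points of this cone with sufficiently small norm belong to $(0,\rho_n](y+\epsilon B)$. Hence $\varphi(\cdot-x_n)$ has a local minimum relative to $C$ at $x_n$.

Apply Corollary 2.1 to the indicator function of $C$. We get $x_n'\to x$ in $C$ and $\tau$-normals $x_n^*$ at $x_n'$ with $\operatorname{dist}(-x_n^*,Q)\to0$. Thus $(x_n^*,y)\to1$ and $\limsup\|x_n^*\|\le1/\epsilon$, so that

$$\liminf_n\operatorname{dist}\big(y,P_C^\tau(x_n')\big)\ge\epsilon .$$

This proves (2.5). Every weak star cluster point of $x_n^*$ takes the value $1$ at $y$. Since $y\notin T_C(x)$ was arbitrary, the last assertion follows by taking polars.

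**3. Closed sets without normals.**

*Definition* 3.1. A Banach space $Y$ is *spanned by copies of $E$* if there are bounded operators $\iota_j:E\to Y$ and $\pi_j:Y\to E$, $j\ge1$, such that $\pi_j\iota_j$ is the identity, $\pi_j\iota_k=0$ for $j\ne k$, and the subspaces $\iota_j(E)$ have dense linear span.

Examples are $c_0(E)$ and $\ell_p(E)$ for $1\le p<\infty$. No uniform bound on the operators is required.

THEOREM 3.1. *Suppose $E$ fails $S(\tau)$ and $Y$ is spanned by copies of $E$. Then*

(i) *some proper lower semicontinuous function on $Y$ has no $\tau$-subgradient at any point;*

(ii) *there is a nonempty closed set $C\subset Y$ such that $0\notin C$ and $P^\tau_C(u)=Y$ for every $u\in C$.*

We keep these hypotheses for the rest of the section. The idea is as follows. An usco with two values at a point allows a gain in two opposite directions. After a step in either direction, minimality lets us restore this situation at a nearby point. The difficulty is to keep the gain available at limits of such steps. We therefore record, in further coordinates, a certificate which survives limits. The record changes during a step, but the change is negligible when the step is taken in a remote copy of $E$.

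Our first lemma is a version, adapted to half-spaces, of the description of weakly Stegall spaces by the fragmenting game [**11**], [**12**]. For a set $\Gamma$, let $\Sigma$ be the tree of finite sequences in $\Gamma$, and let $|s|$ be the length of $s\in\Sigma$. A *branch* is an infinite sequence $\beta$ in $\Gamma$. It *passes through* its initial segments $\beta|n$.

LEMMA 1. *There are a set $\Gamma$ of cardinality $\operatorname{dens}E$ and nonempty sets $A_s\subset B^*$, $s\in\Sigma$, with the following properties, where*

$$\omega_s(v):=\sup\{(q-q',v)\mid q,q'\in A_s\}.$$

(a) *If $t$ extends $s$, then $A_t\subset A_s$.*

(b) *If $\sup_{q\in A_s}(q,v)>\gamma$, then $\inf_{q\in A_t}(q,v)>\gamma$ for some proper extension $t$ of $s$.*

(c) *For each branch $\beta$ there is a $\tau$-convergent sequence $h_n$ with $\omega_{\beta|n}(h_n)>2$ for all $n$.*

*Proof.* Let $F$ be a minimal usco from a complete metric space $M$ into $B^*$ with no $\tau$-point. Let $E_0$ be a dense subset of $E$ of least cardinality, and put $\Gamma:=E_0\times\mathbf Q$.

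Set $U_\emptyset:=M$. Suppose the nonempty open set $U_s$ has been chosen, and let $t$ be $s$ followed by $(d,r)$. If $F(U_s)$ meets $\{q\mid(q,d)>r\}$, use Proposition 1.1 to find a nonempty open $V\subset U_s$ with $F(V)$ inside this half-space. Otherwise put $V:=U_s$. Let $U_t$ be a nonempty open set of diameter at most $2^{-|t|}$ whose closure lies in $V$.

Put $A_s:=F(U_s)$. Then (a) is clear. For (b), take $q\in A_s$ and $\delta>0$ with $(q,v)>\gamma+3\delta$. Extend $s$ by $(d,r)$, where $\|d-v\|<\delta$ and $\gamma+\delta<r<\gamma+2\delta$.

For (c), let $m$ be the point of $\bigcap_nU_{\beta|n}$ and take $q\in F(m)$. Since (1.1) fails, there are $m_n\to m$, $q_n\in F(m_n)$ and a $\tau$-convergent sequence $h_n$ with $|(q_n-q,h_n)|$ bounded away from zero. Pass to a subsequence with $m_n\in U_{\beta|n}$ and multiply the $h_n$ by a suitable constant. This proves the lemma.

Each $\omega_s$ is a seminorm with $\omega_s(v)\le2\|v\|$. Call a branch $\beta$ *flat at $v$* if $\omega_{\beta|n}(v)\to0$. The vectors at which $\beta$ is flat form a closed subspace. For such $v$, let $\ell_\beta(v)$ be the unique number lying in the closure of $\{(q,v)\mid q\in A_{\beta|n}\}$ for every $n$. Repeated use of (b) gives

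(d) *through each $s\in\Sigma$ there is a branch which is flat at every member of a prescribed countable subset of $E$.*

By (c) and (d), $E$ is infinite dimensional. Also $\Sigma$ has cardinality $\operatorname{dens}E$. Well-order $\Sigma$ in the least possible order type. By Riesz's lemma we can choose unit vectors $e_s\in E$, $s\in\Sigma$, each at distance at least $1/2$ from the span of its predecessors. In a finite combination $v=\sum\alpha_se_s$, the last coefficient has modulus at most $2\|v\|$. Removing the terms one at a time, we get

$$(3.1)\qquad \sum|\alpha_s|\le80\Big\|\sum\alpha_se_s\Big\|\quad\text{if at most four }\alpha_s\text{ are nonzero.}$$

For a sequence $x=(x_i)_{i\ge1}$ in $E$ and $k\ge1$, put

$$\omega^k_s(x):=k\max_{i\le k}\omega_s(x_i).$$

*Definition* 3.2. A vector $z\in E$ is a *$k$-record* of $(\beta,x)$ if one of the following holds, where $s,t$ are initial segments of $\beta$ of length at least $k$:

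(R1) $z=e_s$ and $\omega_s^k(x)\le2$;

(R2) $z=(1-\theta)e_s+\theta e_t$ with $0<\theta<1$, $|s|<|t|$, and

$$(3.2)\qquad \omega^k_s(x)\le2+\theta,\qquad \omega_t^k(x)\le1+\theta .$$

Observe that $(\beta,x)$ has a $k$-record for every $k$ if and only if $\beta$ is flat at every $x_i$. The $e_s$ are linearly independent, so a $k$-record is nonzero and determines $\beta|k$.

The next two lemmas say that records survive limits and can be updated at bounded speed.

LEMMA 2. *Let $z_k^n$ be a $k$-record of $(\beta^n,x^n)$ for all $k,n$. Suppose that $x_i^n\to x_i$ and $z_k^n\to z_k$ in norm for all $i,k$. Then there is a branch $\beta$, each of whose initial segments is an initial segment of $\beta^n$ for all large $n$, such that every $z_k$ is a $k$-record of $(\beta,x)$.*

*Proof.* Fix $k$. By (3.1) the coefficient vectors of $z_k^n$ converge in $\ell_1(\Sigma)$. Their limit is a probability vector with at most two nonzero entries, and it represents $z_k$.

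Each $s$ in the support of this limit has length at least $k$, and is an initial segment of $\beta^n$ for all large $n$. As $k$ is arbitrary, the $\beta^n$ converge coordinatewise to a branch $\beta$ passing through all these $s$.

If the limit has two nonzero entries, then eventually (R2) holds with fixed $s,t$, and (3.2) passes to the limit. Suppose it has one nonzero entry, at $s$. For each large $n$, either $\omega_s^k(x^n)\le2$, or $s$ is the shorter segment in (R2) and $\omega_s^k(x^n)\le2+\theta_n$. In the second case the coefficient $1-\theta_n$ of $e_s$ tends to $1$. So (R1) holds in the limit.

LEMMA 3. *Let $\beta$ be flat at every $x_i$, and let $z$ be a $k$-record of $(\beta,x)$. There are $\theta\in[0,1)$ and initial segments $s,t$ of $\beta$, $|s|<|t|$, such that $z=(1-\theta)e_s+\theta e_t$ and the following holds.*

*Suppose $\delta>0$, the branch $\beta'$ passes through $t$ and is flat at every $x_i'$, and $2k\|x_i'-x_i\|\le\delta$ for $i\le k$. Then $(\beta',x')$ has a $k$-record $z'$ such that*

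$$(3.3)\qquad \|z'-z\|\le2\delta,\qquad\text{and}\qquad z'=z+\delta(e_t-e_s)\ \text{ if }\ \theta+\delta<1.$$

*Proof.* In case (R2) keep $s,t,\theta$. In case (R1) put $\theta:=0$ and choose a longer initial segment $t$ of $\beta$ with $\omega_t^k(x)\le1$. In both cases (3.2) holds. So with $\theta':=\theta+\delta$ we have

$$\omega_s^k(x')\le2+\theta',\qquad \omega_t^k(x')\le1+\theta'.$$

Choose an initial segment $t'$ of $\beta'$, longer than $t$, with $\omega_{t'}^k(x')\le1$. Define

$$z':=\begin{cases}(1-\theta')e_s+\theta'e_t&\text{if }\theta'<1,\\ (2-\theta')e_t+(\theta'-1)e_{t'}&\text{if }1\le\theta'<2,\\ e_{t'}&\text{if }\theta'\ge2.\end{cases}$$

In each case $z'$ is a $k$-record. In the middle case this is because $1+\theta'=2+(\theta'-1)$. The path through $e_s,e_t,e_{t'}$ is traversed with speed at most $2$, which gives (3.3).

We now pass to $Y$. After rescaling, assume $\|\pi_j\|=1$, and put $c_j:=\|\iota_j\|\ge1$. Fix unit vectors $e\in E$ and $e^*\in E^*$ with $(e^*,e)=1$. Set

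$$\epsilon_k:=\big(k4^kc_{4k+1}\big)^{-1},$$

and for $p\in Y$ and $i,k\ge1$ write

$$x_i(p):=\pi_{4i-1}p,\qquad z_k(p):=\epsilon_k^{-1}\pi_{4k+1}p,\qquad \bar x(p):=\sum_i2^{-i}x_i(p).$$

Let $G$ be the set of $p\in Y$ satisfying the following two conditions:

1) $\pi_jp=0$ for all even $j$;

2) there is a branch $\beta$ such that $z_k(p)$ is a $k$-record of $(\beta,x(p))$ for every $k$.

This branch is determined by $p$ and is flat at $\bar x(p)$. We may therefore define

$$f(p):=\ell_\beta(\bar x(p))+(e^*,\pi_1p),\qquad p\in G.$$

We have $|f(p)|\le2\|p\|$ and $0\notin G$. For any branch $\beta$, the point $\sum_k\epsilon_k\iota_{4k+1}e_{\beta|k}$ belongs to $G$, and $f$ vanishes there.

PROPOSITION 3.1. *The set $G$ is closed and $f$ is continuous on $G$. For each $p\in G$ and $\eta>0$ there are $\lambda_n\downarrow0$, points $p_n^+,p_n^-\in G$ and vectors $v^+,v^-\in Y$ such that*

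$$(3.4)\qquad \lambda_n^{-1}(p_n^\pm-p)\to v^\pm\ \text{ in }\tau,\qquad \|v^++v^-\|\le\eta,$$

$$(3.5)\qquad f(p_n^\pm)\ge f(p)+\lambda_n/2 .$$

*Proof.* Closedness follows from Lemma 2. Let $p^n\to p$ in $G$, and let $\beta$ be the branch of $p$. For fixed $N$, the branch of $p^n$ eventually passes through $\beta|N$. Hence

$$\limsup_n|f(p^n)-f(p)|\le\omega_{\beta|N}(\bar x(p)).$$

Letting $N\to\infty$ proves continuity.

Now fix $p\in G$ with branch $\beta$, and abbreviate $x(p),z_k(p),\bar x(p)$ to $x,z_k,\bar x$. Take $h_n\to h$ from Lemma 1(c), and put $H:=\sup\|h_n\|$. Choose $i$ with

$$(3.6)\qquad 12H2^{-i}\le\eta .$$

For each $k$, let $s_k,t_k,\theta_k$ be given by Lemma 3 for $z_k$.

For $n\ge i$ put $\lambda_n:=1/n$. Choose a strictly increasing sequence $N(n)$ such that

$$N(n)\ge\max_{k\le n}|t_k|,\qquad \omega_{\beta|N(n)}(\bar x)\le\lambda_n/4 .$$

Put $y_n:=h_{N(n)}$. Let $\mu_n$ be the average of the supremum and the infimum of $(q,y_n)$ over $q\in A_{\beta|N(n)}$. These two numbers differ by more than $2$. So by Lemma 1(b) there are extensions $r_n^\pm$ of $\beta|N(n)$ with

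$$(3.7)\qquad \pm\big((q,y_n)-\mu_n\big)>1\quad\text{for all }q\in A_{r_n^\pm}.$$

Let $x^{n,\pm}$ be the sequence $x$ with its $i$th term replaced by $x_i\pm2^i\lambda_ny_n$. By (d) there is a branch $\beta_n^\pm$ through $r_n^\pm$ which is flat at all terms of $x^{n,\pm}$. It passes through $t_k$ for every $k\le n$. Choose $k$-records $z_k^{n,\pm}$ of $(\beta_n^\pm,x^{n,\pm})$ as follows:

1) for $k<i$ keep $z_k$, which is still a record since $x_1,\dots,x_k$ are unchanged;

2) for $i\le k\le n$ use Lemma 3 with $\delta:=k2^{i+1}H\lambda_n$;

3) for $k>n$ take any $k$-record.

Define

$$(3.8)\qquad p_n^\pm:=p\pm\lambda_n\big(2^i\iota_{4i-1}y_n-\mu_n\iota_1e\big)+\sum_k\epsilon_k\iota_{4k+1}\big(z_k^{n,\pm}-z_k\big).$$

Then $p_n^\pm\in G$, its branch is $\beta_n^\pm$, and $\bar x(p_n^\pm)=\bar x\pm\lambda_ny_n$. For $q\in A_{r_n^\pm}$, (3.7) and the choice of $N(n)$ give

$$(q,\bar x\pm\lambda_ny_n)\mp\lambda_n\mu_n\ge\ell_\beta(\bar x)-\lambda_n/4+\lambda_n .$$

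This implies (3.5).

Divide the series in (3.8) by $\lambda_n$. The terms with $k>n$ have total norm at most $2n\sum_{k>n}4^{-k}/k$, which tends to zero. By (3.3), the $k$th term for $i\le k\le n$ has norm at most $2^{i+2}H4^{-k}$. For fixed $k\ge i$ and all large $n$ this term equals

$$\epsilon_kk2^{i+1}H\,\iota_{4k+1}(e_{t_k}-e_{s_k}),$$

which depends neither on $n$ nor on the sign. By dominated convergence the divided series tends in norm to a vector $v_0$, the same for both signs, and

$$\|v_0\|\le2^{i+2}H\sum_{k\ge i}4^{-k}\le6H2^{-i}.$$

Since $|\mu_n|\le H$, we may pass to a subsequence with $\mu_n\to\mu$. The $\tau$-limits in (3.4) then exist and equal

$$v^\pm=\pm\big(2^i\iota_{4i-1}h-\mu\iota_1e\big)+v_0 .$$

Their sum is $2v_0$, and (3.6) finishes the proof.

The constant $H$ depends on the branch in an uncontrolled way. The freedom to choose $i$ after $H$, in (3.6), is what makes this harmless.

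*Proof of Theorem* 3.1. (i) Consider the function equal to $-f$ on $G$ and to $+\infty$ elsewhere. It is proper and lower semicontinuous. If $y^*$ were a $\tau$-subgradient at $p$, then (3.4) and (3.5) would give $(y^*,v^\pm)\le-1/2$. Adding, we would get $1\le\eta\|y^*\|$ for every $\eta>0$, which is absurd.

(ii) We spend the gain in $f$ on motion in other directions, and use the even coordinates to keep the resulting set closed. Put

$$\alpha_j:=(2c_{2j})^{-1},\qquad R_j:=\iota_j+\alpha_j\iota_{2j}.$$

For $y\in E$ we have $\iota_jy=R_jy-\alpha_j\iota_{2j}y$. Iterating $l$ times, we find that $\iota_jy$ differs from an element of the span of the sets $R_k(E)$ by a vector of norm at most

$$\alpha_j\alpha_{2j}\cdots\alpha_{2^{l-1}j}\,c_{2^lj}\|y\|\le2^{-l}\|y\|.$$

Therefore

$$(3.9)\qquad \overline{\operatorname{span}}\bigcup_jR_j(E)=Y .$$

Choose $\delta_j>0$ recursively so that

$$(3.10)\qquad \sum_j\delta_j\|R_j\|\le1/4,\qquad \delta_{2j}\le\alpha_j\delta_j/2,$$

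and define

$$C:=\Big\{p+\sum_jR_jw_j\ \Big|\ p\in G,\ w_j\in E,\ \|w_j\|\le\delta_jf(p)\text{ for all }j\Big\}.$$

This set is nonempty, since $f$ vanishes at a point of $G$. If $u=p+\sum R_jw_j$ is represented in this way, then $\|u-p\|\le f(p)/4\le\|p\|/2$. Hence $\|p\|\le2\|u\|$, and so $0\notin C$. Also

$$(3.11)\qquad \pi_{2j}u=\alpha_jw_j+w_{2j}.$$

We show that $C$ is closed. Let $u^n=p^n+\sum R_jw_j^n$ be a convergent sequence in $C$. Then $f(p^n)\le4\|u^n\|$ is bounded, and so the numbers

$$\Delta_j:=\delta_j^{-1}\limsup_{n,n'\to\infty}\|w_j^n-w_j^{n'}\|$$

are bounded in $j$. By (3.11), $\alpha_j\delta_j\Delta_j\le\delta_{2j}\Delta_{2j}$, and (3.10) gives $\Delta_j\le\Delta_{2j}/2$. Thus every $\Delta_j$ is zero, and each $w_j^n$ converges.

By dominated convergence $\sum R_jw_j^n$ converges, and hence so does $p^n$. As $G$ is closed and $f$ is continuous, the limit of $u^n$ belongs to $C$.

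Finally let $u=p+\sum R_kw_k\in C$. Fix $j$, $\eta>0$ and $y\in E$ with $\|y\|\le\delta_j/2$, and apply Proposition 3.1 at $p$. Replace $p$ by $p_n^\pm$ and $w_j$ by $w_j+\lambda_ny$. By (3.5) the resulting points belong to $C$. Consequently

$$v^++R_jy\in K_C^\tau(u),\qquad v^-+R_jy\in K^\tau_C(u).$$

The average of these vectors is within $\eta/2$ of $R_jy$. Letting $\eta\to0$ gives $R_jy\in P_C^\tau(u)$. So the closed convex cone $P_C^\tau(u)$ contains every subspace $R_j(E)$, and by (3.9) it equals $Y$.

**4. The characterization and its consequences.** We say that $E$ *contains its square* if $E\times E$ is isomorphic to a subspace of $E$. The subspace need not be complemented.

THEOREM 4.1. *Let $E$ be a Banach space which contains its square, and let $\tau$ be the norm or the weak topology. Then the following are equivalent.*

1) *$E$ has $S(\tau)$.*

2) *The fuzzy minimization rule of Corollary* 2.1 *holds in $E$.*

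3) *For all closed $C\subset E$ and $x\in C$,*

$$\liminf_{\substack{x'\to x\\ C}}P_C^\tau(x')\subset T_C(x).$$

4) *If $C$ is closed and a continuous field $V:C\to E$ satisfies $V(x)\in P_C^\tau(x)$ on $C$, then $V(x)\in T_C(x)$ on $C$.*

5) *For all nonempty closed $C\subset E$,*

$$\operatorname{star}C=\bigcap_{x\in C}\big(x+P^\tau_C(x)\big).$$

6) *Every closed set $C$ with $C-x\subset P_C^\tau(x)$ for all $x\in C$ is convex.*

7) *If $Y$ is a closed subspace of $E$ and $C$ is a nonempty closed proper subset of $Y$, then $P^\tau_C(x)\ne Y$ for some $x\in C$.*

8) *Every proper lower semicontinuous function on $E$ has a $\tau$-subgradient at some point.*

*In an arbitrary Banach space,* 1) *implies all the other statements.*

*Proof.* We begin with the implications which need no hypothesis on $E$. Corollary 2.1 shows that 1) implies 2), and the proof of Theorem 2.2 shows that 2) implies 3). Clearly 3) implies 4). Applying 4) to the fields $V(x):=a-x$ and using Theorem 1.2, we get 5). Under 5), a set as in 6) is contained in its star and so is convex.

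Assume 6), and suppose $P_C^\tau(x)=Y$ for all $x$ in a set $C$ as in 7). Then $C$ is convex. By the Bishop–Phelps theorem in $Y$ it has a support point, and there $P_C^\tau$ lies in a half-space of $Y$. This contradiction proves 7).

Next assume 2), and let $f$ be proper and lower semicontinuous. It is bounded below on a ball about a point of its domain. Ekeland's principle on that ball, with $L$ large, gives an interior point $x_0$ at which $f+L\|\cdot-x_0\|$ has a finite local minimum. Now 2) yields 8).

It remains to show that each of 7) and 8) implies 1). Let $(x,y)\mapsto Ux+Wy$ be an isomorphic embedding of $E\times E$ into $E$, and put $\iota_j:=W^{j-1}U$. By induction,

$$(x_1,\dots,x_n,y)\mapsto\sum_{j\le n}\iota_jx_j+W^ny$$

is an isomorphic embedding of $E^{n+1}$. Its range is closed and contains every $\iota_j(E)$, so it contains their closed span $Y$. Let $\pi_n$ be the $n$th coordinate of the inverse map, restricted to $Y$. These operators show that $Y$ is spanned by copies of $E$.

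If 1) fails, Theorem 3.1(ii) contradicts 7). Extend the function of Theorem 3.1(i) by $+\infty$ outside $Y$. A $\tau$-subgradient of the extension would restrict to one on $Y$, so 8) fails too. This completes the proof.

Statement 8) asks for only one subgradient of each function. Nevertheless it has a consequence in terms of Baire category.

COROLLARY 4.1. *Suppose $E$ contains its square and every proper lower semicontinuous function on $E$ has a Hadamard subgradient somewhere. Then every continuous convex function on $E$ is Gâteaux differentiable on a set which is of the second category in each nonempty open set.*

*Proof.* By Theorem 4.1, $E$ has $S(\text{norm})$. The rest is the usual argument for Stegall's class [**8**]. Let the convex function $g$ be Lipschitz on a nonempty open set $O$, and let $F\subset\partial g$ be a minimal usco on $O$.

Suppose $F(x)=\{q\}$ and $q'\in\partial g(x)$. Monotonicity gives $(q_\lambda-q',h)\ge0$ for $q_\lambda\in F(x+\lambda h)$ and small $\lambda>0$. Letting $\lambda\downarrow0$ for each $h$ shows that $q=q'$. So $g$ is Gâteaux differentiable wherever $F$ is single-valued.

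By Proposition 1.1 and $S(\text{norm})$, every dense $G_\delta$ subset of $O$ contains such a point.

For an arbitrary space, Theorem 4.1 decides when the theory holds in its $\ell_2$-sum.

COROLLARY 4.2. *Let $E$ be any Banach space. Then* (0.1) *holds for all closed subsets of $\ell_2(E)$ if and only if every sequence of minimal uscos from one nonempty completely metrizable space into $B^*$ has a common point of single-valuedness.*

*Proof.* The space $\ell_2(E)$ contains its square, so we need only compare the stated condition with $S(\text{norm})$ for $\ell_2(E)$. On the dual ball of $\ell_2(E)$, the weak star topology is that of coordinatewise weak star convergence. By Proposition 1.1, the coordinates of a minimal usco into this ball are minimal. This proves sufficiency.

Conversely, given minimal uscos $F_n$, choose a minimal usco $F$ inside $m\mapsto\prod_n2^{-n}F_n(m)$. By minimality its $n$th coordinate is $2^{-n}F_n$. All the $F_n$ are therefore single-valued wherever $F$ is.

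*Example* 4.1. Let $D$ be the space of right continuous functions on $[0,1)$ with finite left limits on $(0,1]$, under the supremum norm. Splitting the interval at $1/2$ shows that $D$ is isomorphic to $D\times D$.

For $0<m<1$, let $F(m)$ consist of the two functionals $x\mapsto x(m)$ and $x\mapsto x(m-)$. As $m'\downarrow m$ both members of $F(m')$ tend weak star to the first, and as $m'\uparrow m$ they tend to the second. Hence $F$ is a minimal usco which is nowhere single-valued. All eight statements of Theorem 4.1 therefore fail in $D$. In particular $D$ contains a closed pseudoconvex set which is not convex.

On the other hand, $C[0,1]$ is a subspace of $D$ whose quotient is isomorphic to $c_0((0,1))$ [**5**]. Both of these spaces have equivalent Gâteaux smooth norms, so they satisfy all eight statements for the norm topology. Thus, for the norm topology, none of the eight is a three-space property.
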